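# On the Pinsker bound of deep ReLU network regression in large dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact asymptotic minimax risk of regression over a class of deep ReLU networks. The networks have any fixed number $L\ge2$ of hidden layers and unrestricted widths, and their path weights lie in an $\ell_q$ ball of radius $R$, where $0<q<1$. For Gaussian inputs in dimension $d$ and $n\sim\alpha d^\gamma$ samples with $\gamma\ge2/q$, the minimax risk is asymptotic to $2^{-q}R^q(2\sigma^2\log d/n)^{1-q/2}$. The constant does not depend on the depth. With one hidden layer it is strictly smaller as soon as $\gamma>4/q$. The main tool is a Gaussian comparison theorem that gains the optimal factor $2$ over the layer-by-layer contraction inequality.

## 1 Introduction

Consider the Gaussian sequence model $z_j=\theta_j+\varepsilon\xi_j$. Pinsker [1] found its minimax risk over an ellipsoid, including the leading constant. Donoho and Johnstone [2] did the same for an $\ell_q$ ball in $\mathbb R^N$ with $q<2$, where linear estimators are no longer optimal. In the sparse regime their formula is
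$$\inf_{\hat\theta}\sup_{\|\theta\|_q\le R}\mathbb E|\hat\theta-\theta|^2\sim R^q\Big(2\varepsilon^2\log\frac{N\varepsilon^q}{R^q}\Big)^{1-q/2}.\tag{1}$$

Lu, Ding, Zhang and Lin [3] carried Pinsker's theorem over to inner product kernel regression with $n\sim\alpha d^\gamma$. They were motivated by the link between kernels and wide neural networks, and they list the setting of [2] among the problems to study next. A kernel describes a network whose features are fixed in advance. It is natural to ask whether an exact formula still exists when the features in every layer are unknown.

We show that it does. Let $\mathcal F_{L,q}(R)$ be the set of ReLU networks with $L\ge2$ hidden layers whose path weights have $\ell_q$ norm at most $R$. Theorem 3.1 states that, for $0<q<1$ and $\gamma\ge2/q$,
$$\inf_{\hat f}\sup_{f_\star\in\mathcal F_{L,q}(R)}\mathbb E\|\hat f-f_\star\|^2\sim\Big(\frac R2\Big)^q\Big(\frac{2\sigma^2\log d}{n}\Big)^{1-q/2}.$$

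The factor $\frac12$ has a simple origin. A path of weight $w$ from the input $x_i$ contributes $wx_iG(x)$ to the output, where the *gate* $G(x)\in\{0,1\}$ indicates that all neurons on the path are active. Linear functions are cheap to estimate, so only $wx_i(G-\frac12)$ matters, and this function has norm $|w|/2$.

The difficulty is that the gates depend on the same unknown weights. The contraction inequality removes this dependence, but in doing so it replaces every gate by $1$ and loses the factor $\frac12$. Theorem 4.4 shows that the gates can instead be frozen, at negligible cost.

### 1.1 Related works

**Exact minimax constants.** Nussbaum [4] transferred Pinsker's bound to regression, and [3] treats kernels on large-dimensional spheres. Convergence rates for other large-dimensional kernels are obtained in [5]. We know of no published exact constant for a class of deep ReLU networks.

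**Rates for neural networks.** Path norms were studied as capacity measures in [6], and [7] sharpened the dependence of the contraction argument on the depth. For $\ell_1$-type constraints, bounds of order $\sqrt{\log d/n}$ appear in [8, 9, 10]. Rates and entropy bounds in fixed dimension are given in [11, 12, 13, 14]. These results leave at least a constant factor undetermined.

**Borrowed techniques.** Lemma B.3 adapts the Ghirlanda–Guerra perturbation and the argument behind Talagrand's positivity principle [15, Ch. 3]. Step 2 of Appendix B.3 is an energy increment argument in the style of Jones [16]. Lemma B.2 uses Stein kernels [17]. Lemma 5.1 combines Duncan's formula [18] with the innovations theorem [19]. The lower bound uses the area argument familiar from all-or-nothing phenomena [20].

### 1.2 Notations

The numbers $\alpha,\gamma,\sigma,R,q,L$ are fixed, and limits are taken as $d\to\infty$. We write $\|\cdot\|$ for the norm of $L^2(N(0,I_d))$, $\|\cdot\|_n$ for the empirical norm and $|\cdot|$ for the Euclidean norm.

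For $T\subset[d]$, $\Pi_T$ is conditional expectation given $x_T=(x_i)_{i\in T}$. We write $f=\sum_{B\subset[d]}f^B$ for the orthogonal Efron–Stein decomposition, so that $\Pi_Tf=\sum_{B\subset T}f^B$. The Gaussian Poincaré inequality and Cauchy–Schwarz give
$$\sum_{B\ni i}\|f^B\|^2\le\|\partial_if\|^2,\qquad\sum_{B\not\subset T}\|f^B\|\|g^B\|\le\sum_{i\notin T}\|\partial_if\|\|\partial_ig\|.\tag{2}$$

The Gaussian width of a subset $S$ of a Hilbert space is $\mathcal W(S)=\mathbb E\sup_{s\in S}W(s)$, where $W$ is an isonormal process. We use the following standard facts [21, 22].

- *Sudakov–Fernique.* Of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.
- *Sudakov.* $S$ has an $\varepsilon$-net of log-cardinality at most $C\mathcal W(S)^2/\varepsilon^2$.
- *Maurey and dual Sudakov.* Let $\mathcal G$ be a finite subset of the unit ball. Its absolutely convex hull has an $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-2}\log(2|\mathcal G|+1)$. So does the unit ball, in the seminorm $\max_{g\in\mathcal G}|\langle\cdot,g\rangle|$.

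## 2 Problem setting

We observe $n$ independent copies $(x^{(s)},y^{(s)})$ of
$$y=f_\star(x)+\sigma\xi,\qquad x\sim N(0,I_d),\quad\xi\sim N(0,1),$$
with $\xi$ independent of $x$.

**Assumption 1.** $n=\alpha d^\gamma(1+o(1))$, where $\alpha>0$ and $\gamma\ge2/q$.

### 2.1 Deep ReLU networks

A *network* is a finite directed acyclic graph with real edge weights, inputs $1,x_1,\dots,x_d$ and one linear output node. Each hidden node applies $\rho(t)=\max(t,0)$ to the weighted sum of its inputs. Biases are edges from the input $1$. The network has *depth at most $L$* if each path meets at most $L$ hidden nodes. Widths are arbitrary, and skip connections are allowed.

The *weight* of an input-output path is the product of its edge weights.

### 2.2 The path-norm ball

Let $\mathcal F_{L,q}(R)$ be the set of functions computed by networks of depth at most $L$ whose path weights satisfy $\sum_j|w_j|^q\le R^q$. Put $\mathcal U=\mathcal F_{L,1}(1)$. This set is absolutely convex, and $\mathcal F_{L,q}(R)\subset R\,\mathcal U$ for $q\le1$.

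**Assumption 2.** $f_\star\in\mathcal F_{L,q}(R)$, where $0<q<1$.

## 3 Main Results

Define
$$\mathcal R^\star=\inf_{\hat f}\sup_{f_\star\in\mathcal F_{L,q}(R)}\mathbb E\|\hat f-f_\star\|^2,\qquad\lambda=\sigma\sqrt{\frac{2\log d}n},\qquad m=\Big(\frac R{2\lambda}\Big)^q.$$

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold and that $L\ge2$. Then*
$$\mathcal R^\star=(1+o(1))\,m\lambda^2=(1+o(1))\,2^{-q}R^q\Big(\frac{2\sigma^2\log d}n\Big)^{1-q/2}.$$
*The same holds for the subclass of layered networks without skip connections.*

Section 4 states the comparison theorem, which is proved in Appendix B. Section 5 deduces the upper bound. The lower bound is proved in Appendix D.

**Exact convergence rate.** The number $m$ counts the paths that the ball can hold at the detection threshold $2\lambda$, and each of them contributes $\lambda^2$ to the risk. Assumption 1 says that $m\ge d^{1-o(1)}$. The cost $\sigma^2d/n$ of estimating an arbitrary linear function is then $o(\mathcal R^\star)$, so the entire leading term comes from the nonlinearity. The exponent of $n$ does not vary with $\gamma$, in contrast with the plateaus found for kernels in [3].

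**Pinsker constant.** The formula is (1) with the radius halved and with $d$ candidates for each active coefficient. Neither the widths nor the depth enter. In particular, the freedom to wire a network contributes nothing beyond the choice of one input for each path.

## 4 Calculation of the Gaussian width

Put $\rho_+=\rho$ and $\rho_-(t)=\min(t,0)$. Duplicate the hidden nodes of a network until each has one outgoing edge, and push all weights to the inputs using $c\rho_\pm(t)=\rho_{\pm\operatorname{sign}c}(ct)$. The network becomes a sum of trees whose leaves are its paths. We study the trees with a given shape and given weights.

**Definition 4.1.** A *template* of mesh $\tau\in(0,1)$ is a finite rooted tree of height at most $L$. Each internal node applies a specified $\rho_\pm$ to the sum of its children. Leaf $j$ outputs a specified weight $w_j$ times its input. There are three kinds of leaves:

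- a *fixed* leaf has a specified input among $1,x_1,\dots,x_d$;
- a *free* leaf has $w_j\in\tau\mathbb Z\cap[-1,1]$, and its input can be any of $x_1,\dots,x_d$;
- a *remainder* leaf has $w_j=\tau$, and its input can be any network in $\mathcal U$.

A *filling* $\theta$ is a choice of all inputs. We write $\phi_\theta$ for the output of the root and $\ell_\theta$ for the sum of the outputs of the free leaves. The *size* of the template is $k=\sum_j|w_j|^q$, and its *free mass* is $M=\sum_{j\text{ free}}|w_j|$.

The *load* $\mu_i=\mu_i(\theta)$ is the total absolute weight of the paths from $x_i$, including those inside remainder leaves. Thus $|\partial_i\phi_\theta|\le\mu_i$ and $|\partial_i\ell_\theta|\le\mu_i$. The function $\min(s,s^q)$ is subadditive, so $\sum_i\min(\mu_i,\mu_i^q)\le k$. For $K\ge1$ this gives
$$\#\{i:\mu_i>K\}\le k/K^q,\qquad\sum_{\mu_i\le K}\mu_i\le Kk,\qquad\sum_{\mu_i\le K}\mu_i^2\le K^2k.\tag{3}$$

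The symbol $\Delta$ denotes the difference of a quantity at two fillings $\theta,\theta'$. A leaf is *$t$-major* if $|w_j|\ge t$.

**Lemma 4.2.** *Consider a template, or a sum of templates, of size $k$, and let $\tau<t\le1$. Take norms and widths in $L^2(\nu)$, where $\nu$ is a probability measure with $\max_i\int x_i^2d\nu\le4$. The following hold with $C=C(L)$.*

*(i) The sets $\{\phi_\theta\}$ and $\{\ell_\theta\}$ have width at most $Ck\sqrt{\log d}$. If the inputs of the $t$-major leaves are prescribed, the bound is $Ct^{1-q}k\sqrt{\log d}$.*

*(ii) The fillings split into at most $\exp(Ct^{-q}k\log d)$ classes with the following properties. Within a class, the $t$-major leaves have the same inputs, the loads of these inputs differ by at most $t$, and $\|\Delta\phi\|^2+\|\Delta\ell\|^2\le t^{2-q}k$.*

*(iii) Let $\theta\mapsto V_\theta$ be a map into a Hilbert space with $\|\Delta V\|\le\|\Delta\phi\|+\|\Delta\ell\|$. Every set $\Theta$ of fillings has a subset $\Theta'$ with*
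$$\log|\Theta'|\le Ct^{-q}k\log d,\qquad\mathcal W(V_\Theta)\le\mathcal W(V_{\Theta'})+Ct^{1-q}k\sqrt{\log d}.$$

We need a sharp bound for $\phi_\theta-\ell_\theta/2$. To prove it by induction we must consider a larger family of maps.

**Definition 4.3.** A *frame* of length $r$ is a family $(\omega_e,T_e)_{e\le r}$, where $T_e\subset[d]$, $\omega_e\ge0$ is a function of $x_{T_e}$, and $\sum_e\omega_e=1$. It defines
$$V_\theta=\big(\sqrt{\omega_e}\,(\Pi_{T_e}\phi_\theta-\tfrac12\ell_\theta)\big)_{e\le r}\in(L^2)^r.$$

By Jensen's inequality, $\|\Delta V\|\le\|\Delta\phi\|+\|\Delta\ell\|$. The trivial frame $(1,[d])$ gives $V_\theta=\phi_\theta-\ell_\theta/2$.

**Theorem 4.4.** *Fix $\varepsilon>0$ and $r$. Let $\tau$ be small enough in terms of $\varepsilon,r,L,q$, and let $d$ be large enough in terms of these and $\tau$. For every template of mesh $\tau$ and every frame of length $r$, the fillings can be partitioned into at most $\exp(\varepsilon k\log d)$ cells $\Theta$, each satisfying*
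$$\mathcal W(V_\Theta)\le\big(\tfrac12M+\varepsilon k\big)\sqrt{2\log d}.$$

**Remark 4.5.** The proof treats two kinds of coordinates differently. Few coordinates carry a large load, so their part of $\ell_\theta$ can be recorded in the cell, after which ordinary contraction loses nothing. The other coordinates enter the top nodes through nearly Gaussian sums. For these, a Poincaré inequality replaces each gate by an independent gate with the same law. That inequality needs symmetric cross-covariances, which we enforce by a small random perturbation of the comparison.

## 5 The matching upper bound

The next two lemmas are proved in Appendix C.

**Lemma 5.1.** *Let $X$ take finitely many values in $\mathbb R^n$, and let $Y=X+Z$ with $Z\sim N(0,I_n)$ independent of $X$. Let $Q$ be a function of $X$ with Shannon entropy $\mathrm{Ent}(Q)$, and let $S_Q$ be the support of $X$ given $Q$. Then*
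$$\mathbb E|X-\mathbb E[X|Y]|^2\le2\,\mathrm{Ent}(Q)+\mathbb E\,\mathcal W(S_Q).$$

**Lemma 5.2.** *For fixed $\varepsilon\in(0,1)$, put $\Xi=\sup_{g\in2R\mathcal U}\big(\big|\|g\|_n^2-\|g\|^2\big|-\varepsilon\|g\|^2\big)$. Then $\mathbb E\,\Xi\le(\log d)^{O(1)}/n$.*

We now prove $\mathcal R^\star\le(1+o(1))m\lambda^2$. The class is totally bounded in $L^2$, and estimators with values in its closed convex hull have equicontinuous risks. By the minimax theorem it suffices to bound the Bayes risk uniformly over finitely supported priors. Fix such a prior and a network for each $f$ in its support. Fix $\varepsilon\in(0,1)$, define $t$ by $t^{1-q}=\varepsilon$, and take $\tau<t$ as in Theorem 4.4.

*Reduction to templates.* Write $f/(2\lambda)$ as a sum of trees, so that $\sum_j|w_j|^q\le m$. Round each weight toward zero to a multiple of $\tau$. Keep the leaves whose rounded weight is nonzero, together with their ancestors. At most $\tau^{-q}m$ leaves are kept.

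At each kept node, and at the output, the discarded terms add up to a network. These networks have total $\ell_1$ path norm at most $\sum_j\min(|w_j|,\tau)\le\tau^{1-q}m$. They can therefore be represented exactly by at most $(L+2)\tau^{-q}m$ remainder leaves.

Declare a kept leaf fixed if its input is $1$ or its weight exceeds $1$ in absolute value, and free otherwise. We obtain a sum of templates of size at most $(L+3)m$. Let $N_1$ be the number of fixed leaves with nonconstant input, and let $M$ be the total free mass. Since $\min(|w|,1)\le|w|^q$,
$$N_1+M\le m.\tag{4}$$

*Side information.* Let $Q$ record the following.

- The shapes, weights and kinds of leaves, including which inputs are constant. There are $e^{O_\tau(m)}$ possibilities, because there are $O_\tau(m)$ nodes and $\sum_{j\in\mathbb Z}e^{-|j|^q}<\infty$.
- The other fixed inputs. There are $d^{N_1}$ possibilities.
- The cell of each tree in Theorem 4.4, for the trivial frame.
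- The sum $\ell$ of the outputs of all free leaves. Its coefficients form a point of $\tau\mathbb Z^d$ with $\ell_1$ norm at most $m$. Since $m\ge d^{1-o(1)}$, there are $e^{o(m\log d)}$ such points.

Let $\mathcal C_Q$ be the set of functions $f/(2\lambda)$ with a given $Q$. As $\ell$ is constant on this set, Theorem 4.4 gives
$$\mathrm{Ent}(Q)\le(\mathbb EN_1+C\varepsilon m)\log d,\qquad\mathcal W(\mathcal C_Q)\le(\tfrac12M+C\varepsilon m)\sqrt{2\log d}.\tag{5}$$

*Random design.* The event $\max_i\|x_i\|_n\le2$ fails with probability at most $de^{-cn}$, and the loss is bounded, so we may work on this event. Apply Lemma 4.2(iii) with the empirical measure. On the resulting subset,
$$\|\Delta\|_n^2\le(1+\varepsilon)\|\Delta\|^2+\Xi/(4\lambda^2).$$
The last term can be realized by adding independent Gaussian variables. By Sudakov–Fernique, the empirical width satisfies
$$\mathcal W_n(\mathcal C_Q)\le(1+\varepsilon)\mathcal W(\mathcal C_Q)+C\varepsilon m\sqrt{\log d}+C\lambda^{-1}\sqrt{\Xi\,t^{-q}m\log d}.$$
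By Lemma 5.2 the last term has expectation $o(m)$.

Let $\hat f$ be the posterior mean. Apply Lemma 5.1 conditionally on the design, with $X=(f(x^{(s)})/\sigma)_{s\le n}$. By (4) and (5),
$$\mathbb E\|\hat f-f\|_n^2\le\lambda^2\Big(\frac{\mathrm{Ent}(Q)}{\log d}+\frac{2\,\mathbb E\mathcal W_n(\mathcal C_Q)}{\sqrt{2\log d}}\Big)\le(1+C\varepsilon)m\lambda^2.$$
Finally $\hat f-f\in2R\mathcal U$, so $(1-\varepsilon)\|\hat f-f\|^2\le\|\hat f-f\|_n^2+\Xi$. We have $\mathbb E\,\Xi=o(m\lambda^2)$, and $\varepsilon$ is arbitrary. ∎

## 6 Comparison with one hidden layer

The condition $L\ge2$ cannot be dropped. Let $P_{>p}$ be the projection onto Hermite polynomials of degree greater than $p$, and put
$$b_p=\sup_{c\in\mathbb R}\|P_{>p-1}\mathbf 1\{x_1>c\}\|.$$
These indicators have variance at most $\frac14$ and a nonzero linear component. They form a relatively compact family whose only other limit points are constants. Hence $b_p<\frac12$ for $p\ge2$, and $b_p\to0$.

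**Proposition 6.1.** *If $L=1$ and $p$ is an integer with $1\le p<q\gamma/2$, then $\mathcal R^\star\le(1+o(1))(b_pR)^q\lambda^{2-q}$.*

*Proof.* Suppose first that $|v|=|v'|$, and let $o$ be the cosine of the angle between $v$ and $v'$. Let $g_j$ be the orthonormal Hermite coefficients of $\rho(\cdot+c/|v|)$. Since $1-o^j\le j(1-o)$,
$$\|P_{>p}[\rho(v\cdot x+c)-\rho(v'\cdot x+c)]\|^2=2|v|^2\sum_{j>p}g_j^2(1-o^j)\le b_p^2|v-v'|^2.$$
For general $(v,c)$ and $(v',c')$, shorten the longer vector first. The norm is then at most $b_p|v-v'|+\big||v|-|v'|\big|+|c-c'|$.

Let $(v,c)$ range over an $\ell_1$ ball of radius $M'$ with any center. By Sudakov–Fernique, the projected neurons have width at most $(b_p+o(1))M'\sqrt{2\log d}$, because the two scalar terms contribute only $O(M')$.

Repeat Section 5 with this bound in place of Theorem 4.4 and with the unit $\lambda/b_p$ in place of $2\lambda$. Remainders at hidden nodes are now affine, and all remainders together contribute $O(\tau^{1-q}m\sqrt{\log d})$. Instead of $\ell$, record $f-P_{>p}f$ to accuracy $n^{-1/2}$. This costs entropy $O(d^p\log n)=o(m)$, and the unrecorded part adds $o(m)$ to the width. ∎

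Thus the second hidden layer multiplies the minimax risk by a factor that tends to infinity with $\gamma$, while further layers leave the leading term unchanged.

## 7 Discussion

Theorem 3.1 gives the counterpart of formula (1) for deep ReLU networks of unrestricted width. Three questions remain open.

The first is the endpoint $q=1$. Our lower bound holds there, and we expect it to be sharp, but we have not proved this. The upper bound needs $q<1$ in Lemma 4.2, where it ensures that very small paths have small total weight.

The second is the range $\gamma<2/q$, in which the linear part of the network is no longer negligible. The third is to attain the constant with an explicit estimator, since Section 5 proceeds through Bayes estimators and the minimax theorem.

## Appendix A. Notation Table

| Symbol | Meaning | Introduced in |
|---|---|---|
| $\lambda$, $m$ | noise threshold, effective number of paths | Section 3 |
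| $k$, $M$, $\mu_i$ | size, free mass, load | Section 4 |
| $\phi_\theta$, $\ell_\theta$, $V_\theta$ | output, sum of free leaves, map defined by a frame | Section 4 |
| $\mathcal A$, $D$ | top nodes and their number | B.3, Step 1 |
| $H$ | coordinates on which we condition | B.3, Step 2 |
| $\tilde z$, $C_T$ | nearly Gaussian inputs and their covariances | B.3, Step 3 |

## Appendix B. Proof of results in Section 4

### B.1 Proof of Lemma 4.2

The unit $\ell_1$ path ball of a given depth lies in the absolutely convex hull of $1,x_1,\dots,x_d$ and the image under $\rho$ of the previous ball. Sudakov–Fernique and induction give $\mathcal W(\mathcal U)\le C\sqrt{\log d}$.

Applying $\rho_\pm$ does not increase width, and widths add over children that vary independently. The width of $\{\phi_\theta\}$ or $\{\ell_\theta\}$ is therefore at most $C\sqrt{\log d}$ times the total weight of the varying leaves. This weight is at most $k$. It is at most $t^{1-q}k$ if no $t$-major leaf varies. This proves (i).

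There are at most $t^{-q}k$ major leaves. Record their inputs. For each such input, also record the integer part of $t^{-1}$ times the load it receives from non-major leaves. These integers sum to at most $t^{-q}k$, so there are at most $4^{t^{-q}k}$ choices. Sudakov's inequality and (i) now give (ii).

For (iii), choose one point of $\Theta$ from each class that meets it. By Gaussian concentration, the width lost is at most the largest width of a class plus the largest diameter times $\sqrt{2\log(\#\text{classes})}$. Both terms are at most $Ct^{1-q}k\sqrt{\log d}$. ∎

### B.2 Three Gaussian lemmas

**Lemma B.1.** *Let $(\xi,\xi')$ be an exchangeable, centered, jointly Gaussian pair of vectors, and put $S=\mathrm{Cov}(\xi-\xi')$. For Lipschitz functions $f_1,f_2$,*
$$\mathbb E(f_1(\xi)-f_2(\xi'))^2\le\mathbb E(f_1(\xi)-f_2(\xi))^2+\tfrac12\sum_{j=1}^2\mathbb E\,\nabla f_j(\xi)^\top S\,\nabla f_j(\xi).$$

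*Proof.* The cross-covariance is symmetric. After a linear change of variables on the support, $\xi$ is standard and the cross-covariance is $\mathrm{diag}(o_i)$. The operator $\Gamma f=\mathbb E[f(\xi')|\xi]$ multiplies the Hermite polynomial of index $(\nu_i)$ by $\prod o_i^{\nu_i}$, and
$$0\le1-\prod o_i^{\nu_i}\le\sum\nu_i(1-o_i).$$
Hence $0\le\langle f,(I-\Gamma)f\rangle\le\frac12\mathbb E\nabla f^\top S\nabla f$. The left side of the lemma equals $\|f_1-f_2\|^2+2\langle f_1,(I-\Gamma)f_2\rangle$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma B.2.** *Let $Z=\sum_cZ_c$ be a centered $\mathbb R^p$-valued Lipschitz function of a standard Gaussian vector. Suppose that each $Z_c$ is either linear or depends on at most $s$ coordinates, and that each coordinate occurs in at most $b$ nonlinear summands. Suppose also that $|\partial_iZ|\le\kappa_i\le C_0$ and $\sum\kappa_i^2\le C_0k$. For fixed $p$ and $C_0$, the quadratic Wasserstein distance from $Z/\sqrt k$ to the centered Gaussian with the same covariance tends to $0$ uniformly as $bs/k\to0$.*

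*Proof.* Fix a unit vector $v$ and put $F=v\cdot Z/\sqrt k$. The Gaussian covariance identity [17] gives $\mathbb EF\psi(F)=\mathbb E\psi'(F)\Upsilon$, where
$$\Upsilon=\sum_i\partial_iF(x)\int_0^1\mathbb E_{x'}\,\partial_iF\big(ux+\sqrt{1-u^2}\,x'\big)\,du.$$
The $i$-th term is bounded by $\kappa_i^2/k$. It depends only on coordinates that share a nonlinear summand with $i$. Each nonempty Efron–Stein set therefore occurs in at most $bs$ terms, and
$$\mathrm{Var}\,\Upsilon\le bs\sum_i\kappa_i^4/k^2\to0.$$
So $\chi(u)=\mathbb Ee^{iuF}$ satisfies $\chi'(u)=-u\,\mathrm{Var}(F)\chi(u)+o(1)$, locally uniformly in $u$. This gives weak convergence along any sequence with converging covariances. The vectors $Z/\sqrt k$ are uniformly Lipschitz, hence uniformly sub-Gaussian, and Wasserstein convergence follows. ∎

**Lemma B.3.** *For every $\varepsilon>0$ there is $\Lambda<\infty$ with the following property. Let $\Theta$ be finite, let $a_\theta,b_\theta$ lie in the unit ball of a Hilbert space, and put*
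$$A(\theta,\theta')=\langle a_\theta,b_{\theta'}\rangle-\langle b_\theta,a_{\theta'}\rangle.$$
*There is a process $Z$ on $\Theta$, a mixture of centered Gaussian processes with variances at most $\Lambda$, such that for every probability measure $\nu$ on $\Theta$, independent draws $\theta^1,\theta^2$ from the measure proportional to $e^Z\nu$ satisfy $\mathbb E|A(\theta^1,\theta^2)|\le\varepsilon$.*

*Proof.* Write $A(\theta,\theta')=\langle s_\theta,Js_{\theta'}\rangle$, where $s=(a,b)$ and $J(a,b)=(b,-a)$. The operator $J^{\otimes2j}$ is symmetric and orthogonal, so it is a difference of two projections. Hence $A^{2j}=R_{j+}-R_{j-}$ for positive semidefinite kernels bounded by $4^j$. Let $Z_{j\pm}$ be independent centered Gaussian processes with these covariances. Put
$$Z=\sum_{j\le N}\sum_\pm u_{j\pm}Z_{j\pm},$$
with the $u_{j\pm}$ independent and uniform on $[\beta,2\beta]$.

Fix $u$, and let $\mathbb E$ average over the Gaussian processes and the draws $\theta^1,\theta^2,\dots$. As a function of one $u_{j\pm}$, the quantity $\varphi=\log\int e^Zd\nu$ is convex. Its standard deviation and $\mathbb E\varphi'$ are both $O_N(\beta)$. So $\mathbb E\varphi''$, the expected conditional variance of $Z_{j\pm}(\theta^1)$, is $O_N(1)$ on average over $u$. Comparing $\varphi'$ with difference quotients of step $\sqrt\beta$ shows that $\mathbb E|\varphi'-\mathbb E\varphi'|$ is $O_N(\sqrt\beta)$ on average. Therefore
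$$e(u)=\beta^{-1}\sum_{j,\pm}\mathbb E|Z_{j\pm}(\theta^1)-\mathbb EZ_{j\pm}(\theta^1)|$$
has average $O_N(\beta^{-1/2})$. Choose $\beta=\beta_N$ so that this average is at most $1/N$.

Let $F$ be a function of $\theta^1,\dots,\theta^p$ with $|F|\le1$. Integrate by parts in $\mathrm{Cov}(F,Z_{j\pm}(\theta^1))$, divide by $u_{j\pm}$, and subtract the results for the two signs. With $\chi_{ll'}=A(\theta^l,\theta^{l'})^{2j}$, so that $\chi_{11}=0$, we get
$$\Big|\,p\,\mathbb EF\chi_{1,p+1}-\mathbb EF\,\mathbb E\chi_{12}-\sum_{l=2}^p\mathbb EF\chi_{1l}\Big|\le e(u).\tag{6}$$

Suppose that for every $N$ this process fails in some instance. We can then choose $u$ so that $\mathbb E|A(\theta^1,\theta^2)|>\varepsilon/2$ and $e(u)\to0$ as $N\to\infty$. Pass to a limit in law of the array $(|A(\theta^l,\theta^{l'})|)_{l,l'}$. In the limit, (6) is an exact identity for all even polynomials, and hence for all bounded measurable functions of an entry.

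Let $E_p$ be the event that all off-diagonal entries with indices at most $p$ exceed $\varepsilon/4$. Then $c=\mathbb P(E_2)>0$. By the identity and exchangeability, for each $l\le p$ the probability that $E_p$ holds and the entry $(l,p+1)$ is at most $\varepsilon/4$ equals $(1-c)\mathbb P(E_p)/p$. A union bound gives $\mathbb P(E_{p+1})\ge c\,\mathbb P(E_p)>0$.

The events $E_p$ are open, so the original instances contain arbitrarily large families with pairwise $|A|>\varepsilon/4$. A limit of their Gram matrices gives an infinite bounded sequence $s_l=(a_l,b_l)$ with $|\langle s_l,Js_{l'}\rangle|\ge\varepsilon/4$ for $l\ne l'$. If $s$ is a weak limit of a subsequence, then $|\langle s,Js\rangle|\ge\varepsilon/4$. But $\langle s,Js\rangle=0$, a contradiction. ∎

### B.3 Proof of Theorem 4.4

We use induction on the height, for all $r$ and $\varepsilon$ at once. For a single leaf one cell suffices:

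- A fixed leaf has width $0$.
- A remainder leaf has width at most $C\tau\sqrt{\log d}=C\tau^{1-q}k\sqrt{\log d}$.
- For a free leaf, $\Pi_Tx_i-x_i/2=\pm x_i/2$. So $V$ takes at most $d$ values, each of norm $M/2$, and the width is at most $\frac12M\sqrt{2\log d}$.

For the inductive step put $h=k\log d$. We choose parameters in the following order, each small in terms of the earlier ones:

1. $t_0$ and $1/K$, and then $\delta$;
2. for each integer $D$, the numbers $\delta_1(D)$, $t(D)$ and $\eta(D)$, with $\eta$ nonincreasing;
3. $\tau$, and finally $1/d$.

Constants $C$ may depend on $L,r,K$, and constants $C_D$ also on $D$. We write $\mathrm{Err}$ for any quantity bounded by $C\delta(\|\Delta\phi\|^2+k)$. If $k<t_0^q$, there is no $t_0$-major leaf and Lemma 4.2(i) suffices. So assume $k\ge t_0^q$.

**Step 1. The top of the tree.** Let $\mathcal A$ be a set of internal nodes that contains the root and is closed under taking parents, and put $D=|\mathcal A|$. A *branch* is a subtree whose root is outside $\mathcal A$ and has its parent in $\mathcal A$. It is *small* if it is a leaf or has size at most $\eta(D)k$, and *medium* otherwise. Let $k_a'$ be the total size of the medium branches attached to $a$. We claim that $\mathcal A$ can be chosen, with $D$ bounded independently of the template, so that
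$$\sum_{a\in\mathcal A}\sqrt{k_a'}\le\delta\sqrt k.\tag{7}$$

Start with the root, and let $D_l$ count the nodes of $\mathcal A$ at distance $l$ from it. If for some $l$ the medium branches attached at level $l$ have total size greater than $(\delta/L)^2k/D_l$, add their roots to $\mathcal A$ and repeat. When this stops, Cauchy–Schwarz gives (7).

Each addition brings at most $1/\eta(D)$ nodes. While $D_l$ is unchanged, there are at most $D_l(L/\delta)^2$ additions at level $l+1$. By downward induction on $l$, a run of additions at levels beyond $l$ raises $D$ to at most a function of its initial value. The case $l=0$ proves the claim.

From now on $\delta_1,t,\eta$ are evaluated at this $D$. Let $y_a$ and $\ell_a$ be the sums of $\phi_c$ and $\ell_c$ over the branches $c$ attached to $a$. Then $\phi=\Psi(y)$, where $\Psi$ is a fixed piecewise linear function with gradient in $\{0,1\}^{\mathcal A}$ almost everywhere.

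**Step 2. The coordinates on which we condition.** Start with $H=\{i:\mu_i(\theta)>K\}$. By (3), there are at most $(d+1)^{k/K^q}$ such sets. For $i\notin H$ put
$$\mathrm{Inf}_i=\sum_e\sum_{B\ni i}\frac{\|\omega_e^B\|^2}{|B\setminus H|^2},\qquad\text{so that}\quad\sum_{i\notin H}\mathrm{Inf}_i\le1.$$
If the coordinates with $\mathrm{Inf}_i\ge\delta^2/k$ have total influence at least $\delta^2$, add them to $H$ and repeat.

Each round increases $\sum_{e,B}\|\omega_e^B\|^2/(1+|B\setminus H|)\in[0,1]$ by at least $\delta^2/2$. So we end with $|H|\le3k/\delta^4$. By (3), at the end $\sum_{i\notin H}\mu_i\mathrm{Inf}_i\le2K\delta^2$, and hence
$$\sum_{i\notin H}\mu_i\sqrt{\mathrm{Inf}_i}\le2K\delta\sqrt k.\tag{8}$$

Partition the fillings according to $H$ and $(\Pi_H\ell_a)_{a\in\mathcal A}$. Given $H$, there are at most $3^{D|H|+k/\tau}=e^{o(h)}$ cells. Within a cell, $\Pi_H\Delta\ell=0$ and $\|\Delta\ell\|\le2K\sqrt k$.

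Put $u=\phi-\ell/2$. If $\omega\ge0$ is a function of $x_T$, then
$$\mathbb E\,\omega(\Pi_T\Delta\phi-\tfrac12\Delta\ell)^2=\mathbb E\,\omega\big[(\Pi_T\Delta u)^2+\tfrac14\|(I-\Pi_T)\Delta\ell\|^2\big].$$
Replacing $T_e$ by $T_e'=T_e\cup H$ does not decrease the first term on the right and does not change the second.

Next put $\omega_e'=\Pi_H\omega_e$ and $F=\Pi_{T_e'}\Delta\phi-\frac12\Delta\ell$. By (2) and (8),
$$\big|\mathbb E(\omega_e-\omega_e')F^2\big|=\Big|\sum_{i\notin H}\sum_{B\ni i}\frac{\langle\omega_e^B,(F^2)^B\rangle}{|B\setminus H|}\Big|\le\sum_{i\notin H}\sqrt{\mathrm{Inf}_i}\,\|2F\partial_iF\|\le C\delta\sqrt k\,\|F\|.$$
Consequently
$$\|\Delta V\|^2\le\sum_e\mathbb E\,\omega_e'\big[(\Pi_{T_e'}\Delta u)^2+\tfrac14\|(I-\Pi_{T_e'})\Delta\ell\|^2\big]+\mathrm{Err}.\tag{9}$$

**Step 3. The remaining coordinates.** Put $\bar y=\Pi_Hy$, $z_a=y_a-\bar y_a$ and $z_0=(I-\Pi_H)\ell$. Up to a function that is fixed on the cell, $u$ equals
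$$U(\bar y,z)=\Psi(\bar y+z_{\mathcal A})-z_0/2.$$

For each small branch $c$, apply Lemma 4.2(ii) with parameter $t$ and choose a representative of each class. Given $\theta$, let $S_c$ be the set of coordinates on the $t$-major leaves of $c$, and let $\phi_c^*$ be the output of the representative. Put
$$\tilde z_c=(\Pi_{H\cup S_c}-\Pi_H)\phi_c^*.$$
Let $\tilde z_a$ be the sum of these over the small branches attached to $a$. Define $\tilde z_0$ in the same way, treating each free leaf as a branch.

The difference $z_a-\tilde z_a$ has three parts.

- The medium branches contribute at most $K\sqrt{k_a'}$ in norm, by (2) and (3).
- The sum of the terms $\phi_c-\Pi_{H\cup S_c}\phi_c$ has squared norm at most $\sum_{c,c'}\sum_{i\notin H\cup S_c}\mu_{ci}\mu_{c'i}\le Kt^{1-q}k$, by (2). Here $\mu_{ci}$ is the load within $c$.
- The terms $(\Pi_{H\cup S_c}-\Pi_H)(\phi_c-\phi_c^*)$ have squared norms summing to at most $t^{2-q}k$. Each $i\notin H$ lies in at most $K/t$ of the sets $S_c$, so each Efron–Stein set occurs in at most $K/t$ terms. Their sum has squared norm at most $Kt^{1-q}k$.

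The last two bounds also apply to $z_0$. With (7) and the choice of $t$,
$$\sum_{a\in\mathcal A\cup\{0\}}\|z_a-\tilde z_a\|\le2K\delta\sqrt k.\tag{10}$$
Moreover $|\partial_i\tilde z_c|\le2\mu_{ci}$ for $i\notin H$. A small branch that is not a leaf has $|S_c|\le t^{-q}\eta k$.

For $T\in\{T_1',\dots,T_r',[d]\}$ define the matrix-valued function of $x_H$
$$C_T(\theta,\theta')=k^{-1}\,\mathbb E\big[\Pi_T\tilde z_\theta\,(\Pi_T\tilde z_{\theta'})^\top\,\big|\,x_H\big].$$
Each entry is $k^{-1}$ times a sum of conditional covariances of pairs of branches. By (2), applied conditionally, and by (3), the sup norms of these covariances sum to at most $4K^2k$. So each entry lies in $4K^2$ times the absolutely convex hull of the set $\mathcal G$ of all such covariances, normalized to sup norm $1$.

We now count $\mathcal G$. Branches that are not leaves give at most $t^{-q}k\exp(Ct^{-q}\eta h)$ nonzero functions $\tilde z_c$. A leaf correlates with $\tilde z_c$ only if its input lies in $S_c$, and two leaves have constant covariance. Therefore
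$$\log(2|\mathcal G|+1)\le\sqrt\eta\,h.\tag{11}$$

We refine the partition twice. Write $|\cdot|_1$ for the sum of the absolute entries of a matrix. By Maurey's bound we can arrange that each cell has a point $\theta_0$ with
$$\sum_T\mathbb E|C_T(\theta,\theta)-C_T(\theta_0,\theta_0)|_1\le\delta_1^2\quad\text{for all $\theta$ in the cell.}\tag{12}$$
Let $\zeta$ be an auxiliary vector whose law given $x_H$ is $N(0,\Sigma)$, where $\Sigma=k(C_{[d]}(\theta_0,\theta_0)+\delta_1I)$. For $g\in\{0,1\}^{\mathcal A}$ put
$$p_g^\theta=\mathbb P\big(\nabla\Psi(\bar y_\theta+\zeta_{\mathcal A})=g\,\big|\,x_H\big).$$
Keeping $\theta_0$, refine again by the dual Sudakov bound. With $p_g$ the value of $p_g^\theta$ at one point of the new cell, we can arrange that
$$|\mathbb E(p_g^\theta-p_g)\,\omega_e'\psi|\le\delta_1\quad\text{for all }g,\ e\text{ and }\psi\in\mathcal G.\tag{13}$$
By (11) and the choices of $K$ and $\eta$, there are at most $e^{\varepsilon h/2}$ cells so far.

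**Step 4. Freezing the gates.** Fix $\theta,\theta'$ in a cell, and define
$$\mathrm{As}(x_H)=\sum_T|C_T(\theta,\theta')-C_T(\theta',\theta)|_1,\qquad F_{e,g}=\sum_ag_a(\Pi_{T_e'}-\Pi_H)y_a-\tfrac12(I-\Pi_H)\ell.$$
We claim that
$$\|\Delta V\|^2\le\|\Delta\Psi(\bar y+\zeta_{\mathcal A})\|^2+\sum_{e,g}\mathbb E\,\omega_e'p_g(\Delta F_{e,g})^2+\mathrm{Err}+C_D\delta_1^{-3/2}k\,\mathbb E\,\mathrm{As}.\tag{14}$$

The function $U$ is $1$-Lipschitz in $z$ for the $\ell_1$ norm. By (10) we may replace $u$ in (9) by $\tilde u=U(\bar y,\tilde z)$ at cost $\mathrm{Err}$.

Condition on $x_H$ and fix $T=T_e'$. Let $\tilde x$ agree with $x$ on $T$ and be independent of it elsewhere. Then
$$\mathbb E[(\Pi_T\Delta\tilde u)^2|x_H]=\mathbb E[\Delta\tilde u(x)\,\Delta\tilde u(\tilde x)|x_H].$$
Lemma B.2 applies to $(\tilde z_\theta(x),\tilde z_{\theta'}(x),\tilde z_\theta(\tilde x),\tilde z_{\theta'}(\tilde x))$ with $bs/k\le Ct^{-1-q}\eta$. This vector is therefore within Wasserstein distance $\delta_1\sqrt k$ of the Gaussian with the same covariance. For that Gaussian, the last expectation equals
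$$\mathbb E(f_1(\xi)-f_2(\xi'))^2,\qquad f_1=\mathbb E\,U(\bar y_\theta,\cdot+\xi_1),\quad f_2=\mathbb E\,U(\bar y_{\theta'},\cdot+\xi_2).$$
Here the covariance blocks of $(\xi,\xi')$ are given by $kC_T$. The vectors $\xi_1$ and $\xi_2$ have covariance $k(C_{[d]}-C_T)$ at $(\theta,\theta)$ and $(\theta',\theta')$ respectively.

Let $\mathcal E(x_H)$ be the sum of $\mathrm{As}$ and the integrands in (12) for $\theta$ and $\theta'$. Suppose first that $\mathcal E\le\delta_1$, and make two changes.

- Average the covariance of $(\xi,\xi')$ with that of $(\xi',\xi)$. This makes the pair exchangeable and preserves $\mathrm{Cov}(\xi-\xi')$.
- Give both $\xi_1$ and $\xi_2$ the covariance $\Sigma-\mathrm{Cov}\,\xi$, which is positive semidefinite.

Each covariance changes by $O(\delta_1k)$, so each law moves by at most $C_D\sqrt{\delta_1k}$ in Wasserstein distance. All the differences being squared are within $C_D\sqrt k$ of $\Pi_H\Delta\phi$ in conditional $L^2$ norm. Apply Lemma B.1 and then Jensen's inequality, noting that $\xi+\xi_1$ now has the law of $\zeta$. With $\hat g=(g,-\frac12)$,
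$$\begin{aligned}\mathbb E[(\Pi_T\Delta\tilde u)^2|x_H]\le{}&\mathbb E\big[(\Delta\Psi(\bar y+\zeta_{\mathcal A}))^2\big|x_H\big]+\sum_g\frac{p_g^\theta+p_g^{\theta'}}2\,\mathbb E\big[(\hat g\cdot\Pi_T\Delta\tilde z)^2\big|x_H\big]\\&+C_D\sqrt{\delta_1}\,\big((\Pi_H\Delta\phi)^2+k\big).\end{aligned}$$

If $\mathcal E>\delta_1$, the left side and the first term on the right still differ by at most $C_D\sqrt k(|\Pi_H\Delta\phi|+\sqrt k)$. So the inequality holds for every $x_H$ once $C_D\delta_1^{-3/2}k\mathcal E$ is added to the right side.

Multiply by $\omega_e'$, sum over $e$, integrate, and use (12). By (13) we may replace $p^\theta$ and $p^{\theta'}$ by $p$ at cost $C_D\delta_1k$. By (10) we may replace $\tilde z$ by $z$ at cost $\mathrm{Err}$, since $\hat g\cdot\Pi_T\Delta z$ has conditional norm at most $C\sqrt k$. Finally,
$$\mathbb E[(\hat g\cdot\Pi_{T_e'}\Delta z)^2|x_H]+\tfrac14\|(I-\Pi_{T_e'})\Delta\ell\|^2=\mathbb E[(\Delta F_{e,g})^2|x_H].$$
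Since $C_D\sqrt{\delta_1}\le\delta$, this proves (14).

**Step 5. Gaussian comparison.** With independent isonormal processes, put $X_\theta=W(V_\theta)$ and
$$Y_\theta=W_0\big(\Psi(\bar y_\theta+\zeta_{\mathcal A})\big)+\sum_{e,g}W_{e,g}\big(\sqrt{\omega_e'p_g}\,F_{e,g}(\theta)\big).$$
We show that every subset $\Theta$ of a cell satisfies
$$\mathcal W(V_\Theta)\le\mathbb E\sup_\Theta Y+\tfrac12\varepsilon k\sqrt{2\log d}.\tag{15}$$
By Lemma 4.2(iii) and the choice of $t_0$, we may assume that $\log|\Theta|\le Ct_0^{-q}h$, at the price of half the allowed error.

Sample $N=\lceil\eta^{1/4}h\rceil$ independent values of $x_H$. By symmetrization, contraction and (11), they can be chosen so that the sample average of $\mathrm{As}$ is within $C_D\eta^{1/8}$ of $\mathbb E\,\mathrm{As}$ for all pairs $\theta,\theta'$.

At each sampled point, each entry of $(C_T(\theta,\theta')-C_T(\theta',\theta))/(4K^2)$ has the form required in Lemma B.3. Apply that lemma to each such entry, with accuracy small in terms of $D,\delta,\delta_1$. The resulting $\Lambda$ does not depend on $\eta$. Let $Z$ be the sum of the processes obtained, taken independent. Then
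$$\mathbb E\max_\Theta Z\le\sqrt{C_DN\Lambda\log|\Theta|}\le h.$$

Put $Y'=Y+\sqrt{C\delta}\,W'(\phi)$, and for $s\in[0,1]$ let
$$\varphi(s)=\mathbb E\log\sum_{\theta\in\Theta}\exp\big(\beta\sqrt s\,X_\theta+\beta\sqrt{1-s}\,Y'_\theta+Z_\theta\big).$$
By Gaussian integration by parts, $\varphi'(s)$ is $\beta^2/4$ times the expectation of $\mathrm{Var}\,\Delta X-\mathrm{Var}\,\Delta Y'$ at two independent draws from the associated Gibbs measure.

Condition on everything except one summand of $Z$. Lemma B.3 holds for every base measure, so the corresponding entry has small expected absolute value. By (14) and the choice of the sample, $\varphi'(s)\le C\beta^2\delta k$. Therefore
$$\beta\,\mathbb E\max X\le\varphi(1)\le\beta\,\mathbb E\max Y'+Ct_0^{-q}h+C\beta^2\delta k.$$
Optimize over $\beta$, and bound the term $W'(\phi)$ by Lemma 4.2(i). The resulting error is $C\sqrt{\delta t_0^{-q}}\,k\sqrt{\log d}$, which proves (15).

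**Step 6. Passing to the branches.** For $a\in\mathcal A$ put $P_a=\sum_gg_ap_g$. The pairs
$$(\omega_e'P_a,\,T_e')\ \ (e\le r)\qquad\text{and}\qquad(1-P_a,\,H)$$
form a frame of length $r+1$. Apply the induction hypothesis, with this frame and with $\varepsilon/2$, to every branch attached to $a$. Refine each cell by the resulting partitions. The sizes of the branches sum to $k$, so there are at most $e^{\varepsilon h}$ final cells.

A final cell $\Theta$ lies in a product $\prod_a\Theta_a$. Here $\Theta_a$ consists of the fillings of the branches at $a$ that lie in the prescribed branch cells and have the prescribed $\Pi_H\ell_a$.

Condition on the processes $W_{e,g}$. The second term of $Y$ becomes a sum of deterministic offsets $o_a(\theta_a)$. By Sudakov–Fernique, removing $\rho_\pm$ at the root of $\Psi$ can only increase the expected supremum. The supremum over the product then splits among the children. Repeating this through $\mathcal A$ gives
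$$\mathbb E\sup_\Theta Y\le\sum_a\mathbb E\sup_{\Theta_a}\big[W_0(\bar y_a-\tfrac12\Pi_H\ell_a)+o_a\big].$$
We dropped $W_0(\zeta_a)$ and inserted $W_0(\Pi_H\ell_a)$, both of which are centered and constant on $\Theta_a$.

Each bracket is a sum over the branches $c$ attached to $a$, with summands
$$W_0\big(\Pi_H(\phi_c-\tfrac12\ell_c)\big)+\sum_{e,g}W_{e,g}\Big(\sqrt{\omega_e'p_g}\,\big[g_a(\Pi_{T_e'}-\Pi_H)\phi_c-\tfrac12(I-\Pi_H)\ell_c\big]\Big).$$
The expression in square brackets has mean zero given $x_H$. The weights $\omega_e'p_g$ are functions of $x_H$ that sum to one. So this summand has exactly the increment variances of the map $V$ for the new frame. The induction hypothesis gives
$$\mathbb E\sup_\Theta Y\le\sum_c(\tfrac12M_c+\tfrac12\varepsilon k_c)\sqrt{2\log d}=(\tfrac12M+\tfrac12\varepsilon k)\sqrt{2\log d}.$$
Together with (15), this completes the induction. ∎

## Appendix C. Proof of results in Section 5

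### C.1 Proof of Lemma 5.1

Let $B$ be a Brownian motion independent of $X$. Put $Y_s=sX+B_s$, $\hat X_s=\mathbb E[X|Y_s]$ and $e(s)=\mathbb E|X-\hat X_s|^2$. The function $e$ is nonincreasing, so Duncan's formula [18] gives
$$e(1)\le\int_0^1e(s)\,ds=2I(X;Y_1).$$
By the innovations theorem [19], $\tilde B_1=Y_1-\int_0^1\hat X_s\,ds$ is standard Gaussian. Also $\mathbb E\langle X,\tilde B_1\rangle=\int_0^1e(s)\,ds$. Hence $2I(X;Y_1)$ is at most the Gaussian width of the support of $X$. Apply this conditionally on $Q$, and use $I(X;Y_1)\le\mathrm{Ent}(Q)+I(X;Y_1|Q)$. ∎

### C.2 Proof of Lemma 5.2

Let $\epsilon_s$ be independent random signs, and put $S(g)=|n^{-1}\sum_s\epsilon_sg(x^{(s)})^2|$. The local Rademacher lemma of [23, Section 2], for the squared loss, states that
$$\mathbb E_\epsilon\sup_{\|g\|_n\le\varrho}S(g)\le C\varrho\log^{3/2}(64n)\,\mathfrak R_n.$$
Here $\mathfrak R_n$ is the worst-case Rademacher complexity of the class on a domain containing the sample.

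Take this domain to be the cube of half-width $\Lambda=1\vee\max_{s,i}|x_i^{(s)}|$. Appendix B.1 gives $\mathfrak R_n\le C\Lambda\sqrt{\log d/n}$, and $\|g\|_n\le C\Lambda$. Sum over dyadic $\varrho\ge n^{-1/2}$ and use Kahane's inequality. It follows that
$$N=\sup_g\frac{S(g)}{\|g\|_n+n^{-1/2}}\qquad\text{satisfies}\qquad\mathbb EN^2\le(\log d)^{O(1)}/n.$$

For $a,b\ge0$ we have $|a-b|-\varepsilon b\le2[|a-b|-\frac\varepsilon4(a+b)]$. Symmetrization with an independent sample therefore gives
$$\mathbb E\,\Xi\le4\,\mathbb E\sup_g\big[S(g)-\tfrac\varepsilon4\|g\|_n^2\big]\le4\,\mathbb E\big[N^2/\varepsilon+N/\sqrt n\big].\qquad∎$$

## Appendix D. Proof of lower bound in Theorem 3.1

This argument is valid for $0<q\le1$. Fix $\delta>0$ and $\varepsilon\in(0,1/20)$. Put
$$n_1=\lceil(1+\delta)n\rceil,\qquad\lambda_1=\sigma\sqrt{2\log d/n_1}.$$
We construct a prior that is almost completely decodable from $n_1$ samples, although the first $n$ samples carry noticeably less information. The additional samples can be that informative only if the risk after $n$ samples is large.

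### D.1 The prior

Fix an integer $p>q\gamma/2$, and let $\pi(v)=\prod_{i\le p}\operatorname{sign}v_i$. Networks with one hidden layer are dense in Gaussian $L^2(\mathbb R^p)$, so one of them, $\chi$, satisfies $\mathbb P(\chi\pi<\frac12)\le\varepsilon$. For a large fixed integer $K$ put $A=K^{3/4}$ and
$$\Gamma(v,s)=\rho\big(A\chi(v)+\rho(s+A)-A\big),\qquad G=\partial_s\Gamma\in\{0,1\}.$$
We have $G=(1+\pi)/2$ whenever $|s|<A/2$ and $\chi\pi\ge\frac12$.

Let $s$ be a sum of $K$ further coordinates. For $K$ large, $\mathbb E\,G\pi\ge\frac12-2\varepsilon$. The path weights of $\Gamma$ then satisfy $\sum|w|^q\le K+C_\chi A^q\le(1+\varepsilon)K$. Put
$$J=\Big\lfloor\frac{(R/2\lambda_1)^q}{(1+\varepsilon)K}\Big\rfloor=d^{\,q\gamma/2+o(1)}.$$

Choose distinct $p$-subsets $U_1,\dots,U_J$ of the first half of the coordinates. In the second half, choose disjoint blocks $B_1,\dots,B_K$ of size $D=\lfloor d^{1-\varepsilon}\rfloor$. Draw the indices $\iota_{lj}\in B_j$ independently and uniformly, and set
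$$f=2\lambda_1\sum_{l\le J}\Gamma\Big(x_{U_l},\sum_{j\le K}x_{\iota_{lj}}\Big).$$
This is a layered network in $\mathcal F_{2,q}(R)$. Since $\Gamma\ge0$, further layers can copy it without changing any path weight. Let $\mathcal I_N$ be the mutual information between $\iota$ and $N$ samples.

### D.2 Upper bound of $\mathcal I_n$

Let $c_i$ be the number of pairs $(l,j)$ with $\iota_{lj}=i$. Then $\mathrm{Ent}(c)\le KD\log(J+1)=o(J)$.

The function $F=f-\lambda_1\,c\cdot x$ is a sum of $J$ independent terms. Each term has derivative $\pm\lambda_1$ in each of its $K$ random coordinates. Its conditional expectation given the first half of the coordinates is deterministic. By (2), $\mathbb E\|F-\mathbb EF\|^2\le JK\lambda_1^2$.

Given $c$, bound the mutual information by the divergence from the model with regression function $\mathbb EF+\lambda_1c\cdot x$. This gives
$$\mathcal I_n\le o(J)+\frac{n}{2\sigma^2}JK\lambda_1^2=\Big(\frac n{n_1}+o(1)\Big)JK\log d.\tag{16}$$

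### D.3 Lower bound of $\mathcal I_{n_1}$

Fix $l$ and $j$. For $i\in B_j$ put $\psi_i=x_i\pi(x_{U_l})$. Every summand of $f$ other than the $l$-th is independent of some coordinate in $U_l$, and hence is orthogonal to $\psi_i$. Gaussian integration by parts gives
$$\langle f,\psi_i\rangle=2\lambda_1\,\mathbb E[G\pi]\,\mathbf 1\{i=\iota_{lj}\},$$
and the nonzero value is at least $(1-4\varepsilon)\lambda_1$.

Let $\bar f$ be the conditional expectation of $f$ given the first half of the coordinates. It does not depend on $\iota$, and it is orthogonal to $\psi_i$. The statistic
$$Z_i=\frac1{n_1}\sum_{s\le n_1}\big(y^{(s)}-\bar f(x^{(s)})\big)\psi_i(x^{(s)})$$
equals $\langle f,\psi_i\rangle$ plus two errors.

- The noise error is Gaussian given the design. Its variance is $(1+o(1))\sigma^2/n_1$ for all $i$, with probability tending to one.
- The design error is a centered average of $(f-\bar f)\psi_i$. In the second half of the coordinates, $f$ is $2\lambda_1|c|$-Lipschitz, and $\lambda_1^2\mathbb E|c|^2=O(1/D)$. So with probability tending to one, $\|f-\bar f\|_{L^b}\le C_bd^{-1/8}$ for each fixed $b$. The Marcinkiewicz–Zygmund inequality with $b$ large then makes this error at most $n^{-1/2}$ for all $i$, with probability tending to one.

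Consider the list $\{i\in B_j:Z_i\ge(1-5\varepsilon)\lambda_1\}$. It contains $\iota_{lj}$ with probability tending to one. On the events above, its expected number of other members is at most $Dd^{-(1-5\varepsilon)^2+o(1)}\le d^{9\varepsilon+o(1)}$. So it has at most $d^{10\varepsilon}$ members with probability tending to one.

By Fano's inequality for lists, the data carry information at least $(1-11\varepsilon-o(1))\log d$ about $\iota_{lj}$, uniformly in $l$ and $j$. The indices are independent, so
$$\mathcal I_{n_1}\ge(1-11\varepsilon-o(1))JK\log d.\tag{17}$$

### D.4 Final result

Let $\hat f$ be any estimator based on $n$ samples. The difference $\mathcal I_{n_1}-\mathcal I_n$ is the conditional information in the remaining $n_1-n$ samples. Bounding it by the divergence from the model with regression function $\hat f$ gives
$$\mathcal I_{n_1}-\mathcal I_n\le\frac{n_1-n}{2\sigma^2}\,\mathbb E\|\hat f-f\|^2.$$
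By (16) and (17), for large $d$,
$$\mathbb E\|\hat f-f\|^2\ge JK\lambda_1^2\Big(1-\frac{12\varepsilon(1+\delta)}\delta\Big),\qquad JK\lambda_1^2\sim\frac{(R/2)^q\lambda_1^{2-q}}{1+\varepsilon}.$$
Letting $\varepsilon\to0$ and then $\delta\to0$ gives $\mathcal R^\star\ge(1-o(1))m\lambda^2$. ∎
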